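# The Local Classification of Affinely Invariant Dualities on $R^n$

Claude

*Autonomous unpublished manuscript*

Consider a duality on $R^n$, in the sense of Martínez-Legaz and Singer, whose closed functions are preserved by invertible affine changes of the variable. We associate to it a *local convexity*: the class of continuous real functions generated from its closed functions and the constants by restriction, gluing, maxima and locally uniform limits. We determine all local convexities and give a complete system of invariants for them. Each is described by conditions saying that certain monotone rescalings of a function have at most $j$ directions of concavity. The local convexities of affinely invariant conjugations form a single chain, order isomorphic to $[0,n]$. Exactly $2n+1$ of these are cones and, for $n\ge2$, the two smallest non-trivial cones are generated by the convex and by the quasiconvex functions.

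*Keywords*: Generalized conjugation theory, dualities, generalized convexity, affine invariance.

*2020 Mathematics Subject Classification:* 26B25, 52A01, 06A15, 35D40.

## 1. Introduction

Generalized conjugation theory looks for substitutes for the Fenchel conjugate which can serve in non-convex optimization. Its axiomatic form is due to Singer [15] and to Martínez-Legaz and Singer [11], [12]. Given sets $X$, $W$ and $\overline R=[-\infty,+\infty]$, a mapping $\Delta\colon\overline R^X\to\overline R^W$ is called

a) a *duality*, if for all families of functions

$$(\inf_i f_i)^\Delta=\sup_i f_i^\Delta;\tag{1.1}$$

b) a *$*$-duality*, where $*$ is a binary operation on $\overline R$, if in addition

$$(f*d)^\Delta=-\big((-f^\Delta)*d\big)\qquad(f\in\overline R^X,\ d\in\overline R).\tag{1.2}$$

Put $g^{\Delta'}=\inf\{h\mid h^\Delta\le g\}$. The functions $f$ with $f=f^{\Delta\Delta'}$ are called *closed*. They play the role of the closed convex functions.

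The operation $*$ gives the closed functions a symmetry, by [12], theorem 3.7. For *conjugations*, where $*$ is the upper addition, they are stable under the addition of real constants. For *$\perp$-dualities*, where $a\perp b$ equals $a$ if $a<b$ and $+\infty$ otherwise, they are stable under the truncations $f\mapsto f\wedge d$. As usual, $\wedge$ and $\vee$ denote minimum and maximum.

The framework of [12] unifies the conjugations used in convex and in quasiconvex analysis, but it does not say which other theories exist. On an arbitrary set, every class of functions stable under suprema is the class of closed functions of some duality. On $R^n$ it is natural to require independence of the affine coordinates. One may then ask which local conditions, such as $\nabla^2f\ge0$, these theories can express.

Many examples are known. Convexity after a change of scale includes Avriel's $r$-convexity [3] and was studied through means by Ben-Tal [5]. Differential inequalities for quasiconvexity, and for classes joining it to convexity, appear in [4] and [6]. Rubinov [14] studied conjugation with respect to minima of linear functions. Artstein-Avidan and Milman [2] characterized the Fenchel conjugation, with the class of convex functions given in advance.

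The closest general result known to us is due to Słodkowski [16], [17]. He considered local classes stable under maxima, limits and the *addition of convex functions*, and described the translation invariant ones by constraints on the Hessian. The potential theory of such constraints is developed in [10]; see also [1] for an axiomatic derivation of geometric equations. The additive axiom excludes quasiconvexity and convexity in a non-affine scale. Without it, even $f+1$ need not belong to the class when $f$ does.

In the present paper we shall classify the local convexities of all affinely invariant dualities on $R^n$, assuming neither (1.2) nor any differentiability. It turns out that the two symmetries recalled above arise by themselves. At every level $t$, either the class is stable under $f\mapsto f\wedge t$, or near $t$ it is, after a change of scale, the class of one of $n$ explicit conjugations. The classification concerns continuous real functions and is local. It determines the continuous closed functions themselves under the additional assumptions of theorem 6.5.

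In Section 2 we shall introduce local convexities. In Section 3 we shall attach to each of them $n$ classes of functions of one variable, obtained by partial maximization. In Section 4 we shall construct invariants, called diagrams, for classes in one variable. Section 5 contains the main result, theorem 5.7: the local convexities on $R^n$ correspond bijectively to the nested sequences of $n$ diagrams. Finally, in Section 6 we shall apply it to conjugations and $\perp$-dualities.

## 2. The local convexity of a duality

Except when we deal with the arguments and values of a duality, the classes below consist of continuous real functions defined on open subsets of $R^n$. Intervals may be unbounded.

**Definition 2.1.** A class $\mathcal C$ is a *local convexity* on $R^n$ if it has the following properties.

(C1) It contains the constants, the restrictions of its members to open sets, and every function which coincides near each point of its domain with some member.

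(C2) If $f,h\in\mathcal C$ have the same domain, then $f\vee h\in\mathcal C$.

(C3) It is closed under locally uniform limits.

(C4) If $f\in\mathcal C$ and $A$ is an invertible affine mapping of $R^n$, then $f\circ A\in\mathcal C$.

**Remark 2.2.** a) Property (C4) extends to all affine mappings of $R^n$, since they are limits of invertible ones.

b) A continuous function which is the supremum of a non-empty family of members is a member. Indeed, on compact sets it is a uniform limit of finite maxima.

c) Let $f,h\in\mathcal C$, and let $O$ be a bounded open set whose closure lies in both domains. If $h<f$ on $\partial O$, then the function equal to $f\vee h$ on $O$ and to $f$ elsewhere is a member.

**Definition 2.3.** A duality $\Delta$ with $X=R^n$ is *affinely invariant* if $f\circ A$ is closed whenever $f$ is closed and $A$ is affine and invertible. Its *local convexity* $\mathcal C(\Delta)$ is the smallest class satisfying (C1)–(C3) which contains all continuous real restrictions of closed functions to open sets.

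**Proposition 2.4.** a) *The classes $\mathcal C(\Delta)$ of affinely invariant dualities are exactly the local convexities.*

b) *Those of affinely invariant conjugations are exactly the local convexities stable under the addition of constants.*

c) *Those of affinely invariant $\perp$-dualities are stable under $f\mapsto f\wedge d$ for all $d\in R$.*

**Proof.** The class of all $f$ with $f\circ A\in\mathcal C(\Delta)$ satisfies (C1)–(C3) and contains the generators. Hence $\mathcal C(\Delta)$ satisfies (C4). The same argument, applied to $f+d$ and $f\wedge d$, gives the stability assertions.

Conversely, given $\mathcal C$, let $W$ consist of its members, extended by $+\infty$ outside their domains. Put $f^\Delta(w)=-\infty$ if $w\le f$, and $f^\Delta(w)=+\infty$ otherwise. This is a duality whose closed functions are the suprema of subfamilies of $W$. By remark 2.2 b), $\mathcal C(\Delta)=\mathcal C$. If $\mathcal C$ is stable under the addition of constants, the conjugation with coupling function $\psi(x,w)=w(x)$ has the same closed functions. □

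**Example 2.5.** The Fenchel conjugation is affinely invariant.

**Example 2.6.** So is any duality whose closed functions are the lower semi-continuous quasiconvex functions.

**Example 2.7.** Let $0\le j\le n-1$. The conjugation with coupling function $\psi(x,w)=\min\{w_0(x),\dots,w_j(x)\}$, where $w_0,\dots,w_j$ are arbitrary affine functions, is affinely invariant.

We say that $\phi\in C^2$ *touches $f$ from above* (respectively, *below*) at $x$ if $f-\phi$ has a local maximum (respectively, minimum) at $x$.

**Definition 2.8.** Let $0\le j\le n$. A function $f$ is *$j$-convex* if $\nabla^2\phi(x)$ has at most $j$ negative eigenvalues whenever $\phi$ touches $f$ from above at $x$.

A *test* is a pair $(I,F)$, where $I$ is an open interval and $F\colon I\to R$ is continuous and non-decreasing. We put

$$\mathcal Q_j(I,F)=\{f\mid F\circ f\text{ is }j\text{-convex on }f^{-1}(I)\}.\tag{2.1}$$

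A function $\varphi$ of one variable *passes* the test if $F\circ\varphi$ is locally convex on $\varphi^{-1}(I)$.

With the eigenvalues in increasing order, $j$-convexity for $j<n$ is the inequality $\lambda_{j+1}(\nabla^2f)\ge0$ in the viscosity sense. Such inequalities are preserved by maxima and locally uniform limits [8]. The number of negative eigenvalues is preserved by invertible linear substitutions. Hence every $\mathcal Q_j(I,F)$ is a local convexity, and so is every intersection of such classes.

**Lemma 2.9.** *Let $\mathcal C$ be a local convexity and $t\in R$. If $h\wedge t\in\mathcal C$ and $h\vee t\in\mathcal C$, then $h\in\mathcal C$.*

**Proof.** On a relatively compact open subset of the domain, and for small $r>0$, the function $u_r(x)=\max_{|v|\le r}(h\wedge t)(x+v)$ belongs to $\mathcal C$. The function $u_r+(h\vee t)-t$ equals $h\vee t$ near each point where $h\ge t$, and equals $u_r$ near each point where $h<t$. So it belongs to $\mathcal C$. It tends uniformly to $h$ as $r\to0$. □

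## 3. Profiles

In this section $\mathcal C$ is a local convexity on $R^n$ and $0\le j\le n-1$. We write

$$x=(y,s,z)\in R^j\times R\times R^{n-j-1}.$$

**Definition 3.1.** A *$j$-profile* of $f$ is a function

$$\varphi(s)=\max_{|y|\le1}f(A(y,s))\qquad(s\in J),\tag{3.1}$$

where $J$ is an open interval, $A\colon R^j\times R\to R^n$ is an affine mapping sending $\{|y|\le1\}\times J$ into the domain of $f$, and

$$\varphi(s)>f(A(y,s))\qquad(|y|=1,\ s\in J).\tag{3.2}$$

The $0$-profiles are the restrictions of $f$ to parametrized lines. If $F$ is continuous and non-decreasing, then (3.2) for $F\circ f$ implies (3.2) for $f$. Hence every $j$-profile of $F\circ f$ has the form $F\circ\varphi$, with $\varphi$ a $j$-profile of $f$.

**Definition 3.2.** We denote by $\mathcal P_j=\mathcal P_j(\mathcal C)$ the class of functions $\varphi$ of one variable such that $\varphi(s+N(y))$ belongs to $\mathcal C$ for every continuous $N\colon R^j\to R$.

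Properties (C1)–(C4) pass from $\mathcal C$ to $\mathcal P_j$, so $\mathcal P_j$ is a local convexity on $R$.

**Proposition 3.3.** *Every $j$-profile of a member of $\mathcal C$ belongs to $\mathcal P_j$.*

**Proof.** Let $\varphi$ be as in (3.1), with $f\in\mathcal C$, and put $\tilde f=f\circ A$. As a function of $(y,s,z)$ with $|y|<1$ and $s\in J$, $\tilde f$ belongs to $\mathcal C$ by remark 2.2 a).

Fix $N$ and a relatively compact open subset $O$ of $\{s+N(y)\in J\}$. For small $\varepsilon>0$, the function

$$h_\varepsilon(y,s,z)=\max_{|\eta|\le1}\tilde f\big(\eta,\,s+N(y-\varepsilon\eta)\big)$$

is continuous on $O$. It tends uniformly to $\varphi(s+N(y))$ as $\varepsilon\to0$. By (3.2) and compactness, there is $\delta>0$ such that, for all small $\varepsilon$, this maximum is attained only where $|\eta|<1-2\delta$.

Fix $y_0$ and substitute $y'=y-\varepsilon\eta$. On the part of $O$ where $|y-y_0|<\varepsilon\delta$ we obtain

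$$h_\varepsilon(y,s,z)=\max_{|y'-y_0|\le\varepsilon(1-\delta)}\tilde f\Big(\frac{y-y'}{\varepsilon},\,s+N(y')\Big).$$

For fixed $y'$, the function under the maximum is obtained from $\tilde f$ by an affine substitution. Hence $h_\varepsilon\in\mathcal C$, by remark 2.2 b) and (C1). It remains to let $\varepsilon\to0$. □

**Lemma 3.4.** a) *A function $\chi$ of one variable is locally convex if and only if $\chi(s+N(y))$ is $j$-convex for every continuous $N$.*

b) *We have $f\in\mathcal Q_j(I,F)$ if and only if all $j$-profiles of $f$ pass the test $(I,F)$. In particular, $f$ is $j$-convex if and only if its $j$-profiles are convex.*

**Proof.** a) If $\chi$ is locally convex, the Hessian of a function touching $\chi(s+N(y))$ from above is positive semidefinite on $\{y=0\}$. It therefore has at most $j$ negative eigenvalues.

If $\chi$ is not locally convex, then for some $\beta\ne0$ the maximum of $\chi(s)-\beta s$ on some compact interval exceeds its values at both ends. Adding a small multiple of $s^2$, we find a parabola $p$ touching $\chi$ from above at a point $s_0$, with $p''<0$ and $p'(s_0)\ne0$. Take $N(y)=-p'(s_0)|y|^2$. The Hessian of $p(s+N(y))$ at $(0,s_0,0)$ then has $j+1$ negative eigenvalues.

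b) Necessity follows from a) and proposition 3.3, applied to $\mathcal Q_j(I,F)$.

If $f\notin\mathcal Q_j(I,F)$, then on some affine subspace of dimension $j+1$, in suitable orthonormal coordinates, we have near the origin

$$F(f(y,s))\le F(f(0,0))+\beta s-\delta(|y|^2+s^2),\qquad\delta>0.$$

Maximizing over a small ball in $y$ gives, for $s$ near $0$, a $j$-profile $\varphi$ of $f$. It satisfies $F(\varphi(s))\le F(\varphi(0))+\beta s-\delta s^2$, so it fails the test. □

The next result goes in the opposite direction. Its proof combines Perron's method with a comparison principle, an idea used for $q$-plurisubharmonic functions by Bungart [7].

**Proposition 3.5.** *Let $\varphi\in\mathcal P_j$ be non-decreasing on an open interval $J$. Then $\varphi\circ Q\in\mathcal C$ for every $j$-convex function $Q$ with values in $J$.*

**Proof.** Let $\mathcal E$ be the class of functions $v$ with values in $J$ such that $\varphi\circ v\in\mathcal C$. It is stable under gluing and maxima. By definition 3.2 and remark 2.2 a), it contains each polynomial

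$$q=\ell_0-\ell_1^2-\dots-\ell_j^2\qquad(\ell_i\text{ affine}),\tag{3.3}$$

restricted to $q^{-1}(J)$.

Let $O$ be an open ball whose closure lies in the domain of $Q$. Let $\mathcal V$ consist of the members of $\mathcal E$ on $O$ which are $\le Q$, and put $u=\sup\mathcal V$. By remark 2.2 b), it suffices to prove that $u=Q$.

The constant $m=\min_{\overline O}Q$ lies in $\mathcal V$. For $\xi\in\partial O$ and $\varepsilon>0$ there is an affine $\ell\le Q$ on $\overline O$ with $\ell(\xi)=Q(\xi)-\varepsilon$, and $\ell\vee m\in\mathcal V$. Hence, if we put $u=Q$ on $\partial O$, then $u$ is lower semi-continuous on $\overline O$.

We claim that if $\phi$ touches $u$ from below at $x_1\in O$, and $u(x_1)<Q(x_1)$, then

$$\lambda_{j+1}(\nabla^2\phi(x_1))\le0.\tag{3.4}$$

Otherwise the Hessian has at least $n-j$ positive eigenvalues. Then there is a polynomial (3.3) with $q(x_1)=u(x_1)$ and $q<u$ in a punctured neighbourhood of $x_1$. Choose a small ball $O'$ about $x_1$ and $\eta>0$ such that $q+\eta<u$ on $\partial O'$, while on $\overline{O'}$ the function $q+\eta$ is smaller than $Q$ and has values in $J$. By compactness, some $v\in\mathcal V$ exceeds $q+\eta$ on $\partial O'$. Replacing $v$ by $v\vee(q+\eta)$ on $O'$ gives a member of $\mathcal V$ which exceeds $u$ at $x_1$. This proves (3.4).

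Suppose that $u\ne Q$. For small $\varepsilon>0$, put $Q_\varepsilon=Q+\varepsilon|x|^2$. Then $u<Q$ at all maximum points of $Q_\varepsilon-u$ on $\overline O$. Let $(x_k,x_k')$ maximize

$$Q_\varepsilon(x)-u(x')-k|x-x'|^2\qquad(x,x'\in\overline O).$$

Along a subsequence, $x_k$ and $x_k'$ tend to one of these maximum points $\hat x$, and $u(x_k')\to u(\hat x)$. So for large $k$ both points lie in $O$ and $u(x_k')<Q(x_k')$.

At such an interior maximum, the theorem on sums ([8], theorem 3.2) provides symmetric matrices $M\le M'$ with the following properties. The matrix $M$ is a limit of Hessians of functions touching $Q_\varepsilon$ from above. The matrix $M'$ is a limit of Hessians of functions touching $u$ from below at points $x'\to x_k'$ with $u(x')\to u(x_k')$. The $j$-convexity of $Q$ gives $\lambda_{j+1}(M)\ge2\varepsilon$, whereas (3.4) gives $\lambda_{j+1}(M')\le0$. This contradicts $M\le M'$. □

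## 4. Diagrams and local convexities on $R$

In this section functions are considered on open intervals, which is enough by (C1). A function *crosses* the level $t$ if it takes values both smaller and larger than $t$.

**Definition 4.1.** A *diagram* $\mathsf D$ consists of

a) an open set $U\subseteq R$;

b) a family $\mathcal I$ of pairwise disjoint open intervals contained in $U$;

c) for each $I\in\mathcal I$, a continuous strictly increasing function $F_I\colon I\to R$, its *scale*, given up to an increasing affine transformation of the values;

d) a subfamily of *barred* intervals $I=(c,d)$, each satisfying $d<+\infty$ and $F_I(d-)<+\infty$.

The right end of a barred interval is a *ceiling*. A finite left end $c$ of some $I\in\mathcal I$ with $F_I(c+)=-\infty$ is a *floor*. We require:

(D1) No floor or ceiling lies in $U$.

(D2) Every isolated point of $R\setminus U$ is a floor or a ceiling.

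A function $\varphi$ *obeys* $\mathsf D$ if

(i) it crosses only levels in $U$;

(ii) it passes $(I,F_I)$ for every $I\in\mathcal I$;

(iii) whenever it takes a value in a barred interval $(c,d)$, it is everywhere smaller than $d$.

Condition (iii) prevents the crossing of a ceiling. Condition (ii) prevents the crossing of a floor, since a convex function on a bounded interval is bounded below.

The *tests of $\mathsf D$* are the following pairs:

- $(I,F_I)$, for each $I\in\mathcal I$ which is not barred;
- $((c,+\infty),F_I)$, for each barred $I=(c,d)$, with $F_I$ extended by the constant $F_I(d-)$;
- $(R,F)$, for each continuous non-decreasing $F$ which is constant on every component of $U$.

**Lemma 4.2.** *A function obeys a diagram $\mathsf D$ if and only if it passes all tests of $\mathsf D$. These functions therefore define a local convexity $\mathcal P(\mathsf D)$ on $R$.*

**Proof.** Let $\varphi$ obey $\mathsf D$. It passes the tests of the first two kinds by (ii) and (iii). For a test of the third kind, $F\circ\varphi$ is constant by (i).

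Conversely, the tests imply (ii). They imply (iii) because a convex function which attains its maximum on an open interval is constant. Suppose that $\varphi$ crosses some $t\notin U$, and take $t'<t<t''$ in the interior of its range. Since $\varphi$ crosses no floor or ceiling, (D2) shows that $(t',t'')\setminus U$ has no isolated points. This set therefore carries an atomless probability measure, whose distribution function $F$ gives a test of the third kind. But $F\circ\varphi$ is non-constant and attains its maximum, a contradiction.

The last assertion follows from lemma 3.4 with $n=1$, $j=0$. □

**Lemma 4.3.** *Let $\mathsf D$ satisfy definition 4.1, except possibly* (D2). *Let $t'<t''$ be real numbers such that $(t',t'')\subseteq U$ and $t'$ is not a floor. Then some increasing homeomorphism of $[t',t'']$, extended to the left by the constant $t'$, obeys $\mathsf D$ on $(-\infty,t'')$. If $t''$ is not a ceiling and lies in no $I\in\mathcal I$, its further extension by the constant $t''$ obeys $\mathsf D$ on $R$.*

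**Proof.** By (D1) and the assumption on $t'$, each $F_I$ is bounded below on $I\cap(t',t'')$. If this interval is non-empty, define on it $G=\alpha-\beta e^{-F_I}$, with $\alpha$ and $\beta>0$ chosen so that $G$ maps it onto itself. At the other points of $[t',t'']$ put $G(t)=t$.

Then $G$ is an increasing homeomorphism, and $F_I(G^{-1}(s))=-\log((\alpha-s)/\beta)$ is convex and increasing. So the stated extensions of $G^{-1}$ satisfy (i) and (ii). They satisfy (iii) because $(t',t'')$ contains no ceiling. □

Now let $\mathcal P$ be any local convexity on $R$. We shall use two operations on its members.

The *running maximum* $s\mapsto\max_{[s_0,s]}\varphi$, defined for $s>s_0$, is a member when $\varphi$ is. Indeed, it is the supremum of the functions $\varphi(s_0+\lambda(s-s_0))$, $0\le\lambda\le1$.

Let $\theta,\varphi$ be non-decreasing members with $\varphi(s_1)<\theta(s_1)$ and $\varphi(s_2)>\theta(s_2)$, where $s_1<s_2$. We may *switch* from $\theta$ to $\varphi$ on $[s_1,s_2]$. That is, the function equal to $\theta$ before $s_1$, to $\theta\vee\varphi$ on $[s_1,s_2]$, and to $\varphi$ after $s_2$ is a non-decreasing member.

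Let $U$ be the open set of levels crossed by members of $\mathcal P$. By reflection and running maxima, each of these levels is crossed by a non-decreasing member.

Call $t$ a *plateau level* if it is the attained maximum of a non-constant non-decreasing member, and let $B$ be the set of plateau levels. If $t\in B$, then taking a maximum with a constant, extending by constants and making an affine substitution gives a non-decreasing member $\pi$ on $R$ with

$$\pi(s)=\pi(-1)<t\quad(s\le-1),\qquad\pi(s)=t\quad(s\ge0).\tag{4.1}$$

**Lemma 4.4.** *Suppose that non-decreasing members $u_k$ converge pointwise on an open interval to a real function $u$, and that $u(s_0-)<u(s_0+)=t$. Then $\theta\wedge t\in\mathcal P$ for every non-decreasing $\theta\in\mathcal P$. The same conclusion holds for every $t\in B$.*

**Proof.** Membership has to be checked only near the point where $\theta$ first reaches $t$ from below. We may thus assume that $\theta$ is defined on $(-1,1)$, with $\theta<t$ on $(-1,0)$ and $\theta(0)=t$.

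Let $0<\varepsilon<t-u(s_0-)$, and choose $s_1<s_2<0$ with $\theta(s_1)>t-\varepsilon$. Take an increasing affine $A$ with $A(s_1)<s_0<A(s_2)$, of slope so small that $u(A(1))<t+\varepsilon$. For large $k$,

$$u_k(A(s_1))<\theta(s_1),\qquad u_k(A(s_2))>\theta(s_2),\qquad u_k(A(1))<t+\varepsilon.$$

Switching from $\theta$ to $u_k\circ A$ gives a member which differs from $\theta\wedge t$ by at most $2\varepsilon$ on $(-1,1)$. Now apply (C3).

For $t\in B$, use $u_k(s)=\pi(ks)$, with $\pi$ of (4.1). □

It follows that $B\cap U$ is closed in $U$. Indeed, if $t_k\in B$ tend to $t\in U$ and a non-decreasing member $\theta$ crosses $t$, then the members $\theta\wedge t_k$ tend to $\theta\wedge t$.

**Proposition 4.5.** *On every component $I$ of $U\setminus B$ there is a continuous strictly increasing function $F_I$ with the following property: a function $\varphi$ with values in $I$ belongs to $\mathcal P$ if and only if $F_I\circ\varphi$ is convex. It is unique up to an increasing affine transformation.*

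**Proof.** If $F$ and $\tilde F$ have this property on the same interval, then $\tilde F\circ F^{-1}$ and its inverse are increasing and convex, hence affine. This proves uniqueness. It also shows that scales on overlapping intervals can be joined. So it suffices to construct a scale on $(a,b)$, where $[a,b]\subseteq I$ lies in the interior of the range of a non-decreasing member $\theta$.

Let $\mathcal V$ consist of the non-decreasing members on $(-\infty,1)$ which equal $a$ on $(-\infty,0]$ and do not exceed $b$. A suitable affine substitution in $\theta\vee a$, extended by $a$, belongs to $\mathcal V$, exceeds $a$ on $(0,1)$, and tends to $b$ at $1$.

The function $u=\sup\mathcal V$ is the limit of an increasing sequence in $\mathcal V$, by (C2) and the Lindelöf property. It has no jump, since lemma 4.4 would then give a plateau level in $[a,b]$. Hence $u\in\mathcal V$. The absence of plateau levels also makes $u$ strictly increasing on $(0,1)$. Let $F\colon(a,b)\to(0,1)$ be its inverse.

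If $F\circ\varphi$ is convex, then $\varphi=u\circ(F\circ\varphi)\in\mathcal P$, by proposition 3.5 with $n=1$.

Conversely, suppose that $\varphi\in\mathcal P$ has values in $(a,b)$ and that $F\circ\varphi$ is not convex. Perturbing a chord, we obtain a non-constant affine $\ell$ and an interval $[s_1,s_2]$ such that $F\circ\varphi<\ell<1$ at both ends, while $F\circ\varphi>\ell$ somewhere inside. Thus $\varphi\circ\ell^{-1}$ is smaller than $u$ at the ends of $\ell([s_1,s_2])\subseteq(0,1)$, and larger than $u$ somewhere inside. Insert it into $u$ by remark 2.2 c), and take the running maximum. The result belongs to $\mathcal V$ and exceeds $u$ somewhere, a contradiction. □

**Definition 4.6.** The data $\mathsf D(\mathcal P)$ consist of $U$, the components $I$ of $U\setminus B$, and their scales $F_I$. An interval $I=(c,d)$ is barred when $d<+\infty$ and $d\notin B$.

**Proposition 4.7.** a) *The data $\mathsf D(\mathcal P)$ satisfy definition 4.1, except possibly* (D2), *and all members of $\mathcal P$ obey them.*

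b) *For every diagram $\mathsf D$ we have $\mathsf D(\mathcal P(\mathsf D))=\mathsf D$.*

**Proof.** a) The members satisfy (i) and (ii), so no floor lies in $U$.

Let $I=(c,d)$ be barred. Then $d\notin U$, since $I$ is a component of $U\setminus B$. A member taking a value in $I$ is therefore $\le d$. If it attained $d$, a reflection and a running maximum would give $d\in B$. This proves (iii) and (D1).

If we had $F_I(d-)=+\infty$, then for $\sigma\in F_I(I)$ the members $F_I^{-1}(\sigma+e^s+\dots+e^{ks})$ would increase to a continuous non-decreasing function. This function is smaller than $d$ for $s<0$ and equals $d$ for $s\ge0$, so again $d\in B$.

b) By (i) and lemma 4.3, the levels crossed by $\mathcal P(\mathsf D)$ are exactly those of $U$. By (ii) and (iii), neither the points of an interval $I\in\mathcal I$ nor the ceilings are plateau levels. By lemma 4.3, all other points of $U$ are plateau levels, and so are the finite right ends of the intervals which are not barred. Finally, a function $\varphi$ with values in $I$ obeys $\mathsf D$ exactly when $F_I\circ\varphi$ is convex, so the scales agree. □

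Condition (D2) for $\mathsf D(\mathcal P)$ will be established in corollary 5.5.

## 5. Representation of local convexities, with the aid of diagrams

Let $\mathcal C$ be a local convexity on $R^n$. We denote by $U_j$, $B_j$ and $\mathcal I_j$ the sets and the family of intervals attached to $\mathcal P_j(\mathcal C)$ in Section 4. We also put $U_n=\emptyset$.

**Lemma 5.1.** *We have $U_{j+1}\subseteq U_j\cap B_j$ for $0\le j\le n-1$.*

**Proof.** Let $t\in U_{j+1}$. Take a non-decreasing $\varphi\in\mathcal P_{j+1}$ which crosses $t$, with $\varphi(0)=t$. For continuous $\chi\colon R\to R$ and $N\colon R^j\to R$, the function $\varphi\big(s'+\chi(s+N(y))\big)$ belongs to $\mathcal C$. This is definition 3.2, with $(y,s)$ as the first $j+1$ variables. Substituting $s'=0$, we obtain $\varphi\circ\chi\in\mathcal P_j$. The choices $\chi(s)=s$ and $\chi(s)=s\wedge0$ give $t\in U_j$ and $t\in B_j$. □

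**Definition 5.2.** A function $g$ is *admissible* for $\mathcal C$ if, for $0\le j\le n-1$, all its $j$-profiles obey $\mathsf D(\mathcal P_j)$.

If $g$ is admissible, then so is $g\vee t$ for every $t$. So is $g\wedge t$, provided that $t$ lies in no interval of any $\mathcal I_j$. Indeed, the profiles of these functions have the form $\varphi\vee t$ or $\varphi\wedge t$, with $\varphi$ a profile of $g$. They satisfy (ii), and they satisfy (i) and (iii) because they are constant or have their range inside that of $\varphi$.

**Lemma 5.3.** *Let $g$ be admissible, let $0\le j\le n-1$, and suppose that no interval $(t-\delta,t)$, $\delta>0$, is contained in $U_{j+1}$. Let $O'$ be an open ball whose closure lies in the domain of $g$, and suppose that*

$$K=\{x\in\overline{O'}\mid g(x)\ge t\}\ne\emptyset.$$

*Then $Q=-\operatorname{dist}(\cdot,K)$ is $j$-convex on $\{x\in O'\mid 0<\operatorname{dist}(x,K)<\operatorname{dist}(x,\partial O')\}$.*

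**Proof.** Suppose that $\phi$ touches $Q$ from above at a point $x_0$ of this set, with Hessian negative definite on a subspace $V$ of dimension $j+1$. Let $p\in K$ be a point nearest to $x_0$, so that $p\in O'$. Put $\rho=|p-x_0|$ and $e=(p-x_0)/\rho$.

Since $-|x-p|\le Q(x)$, with equality at $x_0$, we have $\nabla\phi(x_0)=e$. Hence, for some $\kappa>0$ and all small $v\in V$,

$$\operatorname{dist}(x_0+v,K)\ge\rho-e\cdot v+\kappa|v|^2.$$

Define $A(v,\sigma)=x_0+v+(\rho-e\cdot v+\sigma)e$. For small $v\in V$ and small $\sigma$ we obtain

$$g(A(v,\sigma))<t\quad\text{if }\sigma<\kappa|v|^2,\qquad g(A(0,0))=g(p)\ge t.\tag{5.1}$$

If $j+1=n$, this is contradictory, since $A(v,0)=p$ for every multiple $v$ of $e$.

Otherwise, fix a small $r>0$. By (5.1), the function $\varphi(\sigma)=\max_{v\in V,\,|v|\le r}g(A(v,\sigma))$ is a $(j+1)$-profile of $g$ near $0$. It is smaller than $t$ for $\sigma<0$, and $\varphi(0)\ge t$. So it crosses all levels of some interval $(t-\delta,t)$. By admissibility this interval lies in $U_{j+1}$, a contradiction. □

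**Theorem 5.4.** *Let $\mathcal C$ be a local convexity on $R^n$. For a continuous real function $g$ on an open subset of $R^n$, the following statements are equivalent:*

1°. *$g\in\mathcal C$.*

2°. *For $0\le j\le n-1$, all $j$-profiles of $g$ belong to $\mathcal P_j(\mathcal C)$.*

3°. *$g$ is admissible for $\mathcal C$.*

**Proof.** Propositions 3.3 and 4.7 a) give 1° ⇒ 2° ⇒ 3°. For the remaining implication we prove, by descending induction on $j$, the following statement.

$(S_j)$ *Every admissible function with values in the closure of a component $(a,b)$ of $U_j$ belongs to $\mathcal C$.*

Statement $(S_n)$ is vacuous. Statement $(S_0)$ suffices: by (i) for $0$-profiles, an admissible function on a ball is constant or has its values in the closure of a component of $U_0$.

Assume $(S_{j+1})$, and let $g$ be as in $(S_j)$. The set

$$T=\big((a,b)\cap B_j\big)\setminus U_{j+1}$$

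is closed in $(a,b)$. We call the components of $(a,b)\setminus T$ *gaps*. By lemma 5.1, each gap is either a component of $U_{j+1}$ or a member of $\mathcal I_j$.

A point of $T$ lies in $B_i$ for $i\le j$ and outside $U_i$ for $i>j$. It therefore lies in no interval of any $\mathcal I_i$. Hence the slices

$$g[t',t'']=(g\wedge t'')\vee t'\qquad(t'\le t'',\ t''\in T)$$

are admissible.

*Step 1: functions with values in the closure of a gap.* If the gap is a component of $U_{j+1}$, we apply $(S_{j+1})$. So let it be $I=(c,d)\in\mathcal I_j$, with scale $F$. Replacing $g$ by $g\vee\alpha$ and letting $\alpha\downarrow c$ afterwards, we may assume that $g\ge\alpha$ with $\alpha\in I$.

We have $F^{-1}\in\mathcal P_j$, and $F\circ g$ is $j$-convex on $\{g<d\}$ by lemma 3.4. If $d=+\infty$, proposition 3.5 gives $g\in\mathcal C$.

If $I$ is barred, extend $F$ continuously to $d$. By (iii), each $j$-profile of $g$ is identically $d$ or everywhere smaller than $d$. Thus $F\circ g$ is $j$-convex on the whole domain. By proposition 3.5, $F^{-1}(F\circ g-\varepsilon)\in\mathcal C$ for small $\varepsilon>0$, and these functions tend to $g$.

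In the remaining case $d\in B_j$. Take $\pi\in\mathcal P_j$ as in (4.1), with maximum $d$. Choose $\sigma<\sigma'$ in $F(I)$ with $F^{-1}(\sigma)>\pi(-1)$. On $[\sigma,\sigma']$, switch from $F^{-1}$ to $\pi((s-\sigma')/(\sigma'-\sigma))$, and call the result $\varphi$.

The function $\varphi\circ F\circ g$ belongs to $\mathcal C$ on $\{g<d\}$, by proposition 3.5. It equals $d$ where $g>F^{-1}(\sigma')$. Its extension by $d$ to the whole domain therefore belongs to $\mathcal C$. This extension differs from $g$ by at most $d-F^{-1}(\sigma)$, which can be made arbitrarily small.

*Step 2: $g[t',t'']\in\mathcal C$ for all $t'<t''$ in $T$.* Fix concentric open balls $O\subsetneq O'$ with $\overline{O'}$ in the domain of $g$. Let $\varepsilon>0$ be so small that each closed subinterval of $[t',t'']$ of length $<\varepsilon$ lies in the interior of the range of a non-decreasing member of $\mathcal P_j$.

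Since $T\cap[t',t'']$ is compact, there are points $t'=t_0<\dots<t_m=t''$ in $T$ such that each $(t_{i-1},t_i)$ is a gap or has length $<\varepsilon$. We shall find $h_i\in\mathcal C$ on $O$ with

$$t_{i-1}\le h_i\le t_i,\qquad h_i=t_{i-1}\text{ on }\{g\le t_{i-1}\},\qquad h_i=t_i\text{ on }\{g\ge t_i\}.\tag{5.2}$$

Suppose first that $T_i=T\cap[t_{i-1},t_i]$ contains no strictly increasing infinite sequence. This includes the case of a gap. We take $h_i=g[t_{i-1},t_i]$. To see that it belongs to $\mathcal C$, let $\tau$ be the least element of $T_i$ with $g[\tau,t_i]\in\mathcal C$. It exists by (C3), since $t_i$ has this property. If $\tau>t_{i-1}$, then $\tau$ has an immediate predecessor $\tau'$ in $T_i$. Step 1 gives $g[\tau',\tau]\in\mathcal C$, and lemma 2.9 gives $g[\tau',t_i]\in\mathcal C$, a contradiction.

Otherwise, let $t\in(t_{i-1},t_i]$ be the limit of a strictly increasing sequence in $T_i$. Then $U_{j+1}$ contains no interval $(t-\delta,t)$. If the set $K$ of lemma 5.3 is empty, take $h_i=t_{i-1}$. If it is not, let $Q$ be as in that lemma.

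Since $t_i\in B_j$, the choice of $\varepsilon$ and lemma 4.4 provide a non-decreasing $\varphi\in\mathcal P_j$ on $R$ which equals $t_{i-1}$ on $(-\infty,-2]$ and $t_i$ on $[-1,+\infty)$. Put $h_i=\varphi(Q/r)$. For small $r>0$ this satisfies (5.2), by the uniform continuity of $g$ on $\overline{O'}$. It is locally constant outside $\{r\le\operatorname{dist}(\cdot,K)\le2r\}$. Near the points of this set it belongs to $\mathcal C$, by lemma 5.3 and proposition 3.5.

Now put $h=t_0+\sum_i(h_i-t_{i-1})$. By (5.2) we have $h[t_{i-1},t_i]=h_i$ for all $i$, so lemma 2.9 gives $h\in\mathcal C$. Moreover $|h-g[t',t'']|\le\varepsilon$ on $O$. Step 2 follows from (C3) and (C1).

*Step 3: conclusion.* If $T=\emptyset$, step 1 applies to $g$. Otherwise put $\tau'=\inf T$ and $\tau''=\sup T$, possibly infinite. By step 2 and (C3), $g[\tau',\tau'']\in\mathcal C$. If $\tau'>a$, then $\tau'\in T$ and $(a,\tau')$ is a gap, so $g\wedge\tau'\in\mathcal C$ by step 1. Similarly, $g\vee\tau''\in\mathcal C$ if $\tau''<b$. Lemma 2.9 now yields $g\in\mathcal C$. □

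**Corollary 5.5.** *The mappings $\mathcal P\mapsto\mathsf D(\mathcal P)$ and $\mathsf D\mapsto\mathcal P(\mathsf D)$ are mutually inverse bijections between the local convexities on $R$ and the diagrams.*

**Proof.** By theorem 5.4 with $n=1$, a function on an open interval belongs to $\mathcal P$ exactly when it obeys $\mathsf D(\mathcal P)$. In view of proposition 4.7, only (D2) remains to be proved.

Let $t$ be an isolated point of $R\setminus U$ which is neither a floor nor a ceiling. For small $\delta>0$, apply lemma 4.3 to $[t-\delta,t]$ and to $[t,t+\delta]$. We obtain a member which rises to $t$ and stays there, and a member which stays at $t$ and then rises. After a translation they can be glued along their constant parts. The result crosses $t$, contradicting $t\notin U$. □

**Definition 5.6.** A *flag* is a sequence of diagrams $\mathsf D_0,\dots,\mathsf D_{n-1}$, with open sets $U_j$ and families of intervals $\mathcal I_j$, such that

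$$U_{j+1}\subseteq U_j\setminus\bigcup_{I\in\mathcal I_j}I\qquad(0\le j\le n-2).\tag{5.3}$$

**Theorem 5.7.** *For a class $\mathcal C$ of continuous real functions on open subsets of $R^n$, the following statements are equivalent:*

1°. *$\mathcal C=\mathcal C(\Delta)$ for some affinely invariant duality $\Delta$ on $R^n$.*

2°. *$\mathcal C$ is a local convexity.*

3°. *There is a flag $\mathsf D_0,\dots,\mathsf D_{n-1}$ such that*

$$\mathcal C=\bigcap_{j=0}^{n-1}\ \bigcap_{(I,F)\text{ a test of }\mathsf D_j}\mathcal Q_j(I,F).\tag{5.4}$$

*Moreover, the flag is unique, namely, $\mathsf D_j=\mathsf D(\mathcal P_j(\mathcal C))$.*

**Proof.** We know from Section 2 that 1° ⇔ 2° and 3° ⇒ 2°. If 2° holds, the data $\mathsf D(\mathcal P_j(\mathcal C))$ form a flag, by corollary 5.5 and lemma 5.1. By lemmas 3.4 b) and 4.2, the right-hand side of (5.4) consists of the admissible functions. So (5.4) follows from theorem 5.4.

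For uniqueness, let (5.4) hold with an arbitrary flag. By corollary 5.5, it suffices to prove that $\mathcal P_j(\mathcal C)=\mathcal P(\mathsf D_j)$. The inclusion $\subseteq$ follows from lemma 3.4 a).

Conversely, let $\varphi$ obey $\mathsf D_j$, put $f=\varphi(s+N(y))$, and let $(I,F)$ be a test of $\mathsf D_i$. We show that $f\in\mathcal Q_i(I,F)$.

If $i=j$, this is lemma 3.4 a).

If $i>j$, then $F\circ f$ depends on only $j+1\le i$ variables. A function touching it from above has a Hessian which is positive semidefinite in the remaining variables. So $F\circ f$ is $i$-convex.

If $i<j$, we may assume that $\varphi$ is not constant. Its range then lies in the closure $L$ of a component of $U_j$. By (5.3), $L$ lies in the closure of a component of $U_i$ and meets no interval of $\mathcal I_i$. For each of the three kinds of tests, $F$ is therefore constant on $L\cap I$. Hence $F\circ f$ is constant where it is defined. □

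**Corollary 5.8.** *Let $\mathcal C$ be a local convexity on $R^n$ and $t\in R$. Exactly one of the following holds.*

a) *$f\wedge t\in\mathcal C$ for every $f\in\mathcal C$.*

b) *The level $t$ lies in an interval $I\in\mathcal I_j$, for a unique $j\le n-1$. In this case, a function $f$ with values in $I$ belongs to $\mathcal C$ if and only if $F_I\circ f$ is $j$-convex.*

**Proof.** The intervals of all the families $\mathcal I_j$ are pairwise disjoint, by (5.3). If $t$ lies in none of them, then a) holds by theorem 5.4 and the observation after definition 5.2.

If $t\in I\in\mathcal I_j$, the description in b) follows from (5.4) and proposition 3.5. Here a) fails, since it would pass to $\mathcal P_j$ and give $t\in B_j$. □

**Remark 5.9.** a) By theorem 5.4, $\mathcal C\subseteq\mathcal C'$ if and only if $\mathcal P_j(\mathcal C)\subseteq\mathcal P_j(\mathcal C')$ for all $j$.

b) The functions $F_I$ are analogous to Feller's natural scales [9]. The division of the levels in corollary 5.8 is analogous to the ordinal sums of Mostert and Shields [13]. Here the scales are constructed from maxima and affine substitutions alone, and they may be arbitrary increasing homeomorphisms.

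## 6. Conjugations and $\perp$-dualities

Put $e_r(t)=(e^{rt}-1)/r$ for $r\ne0$, and $e_0(t)=t$.

**Definition 6.1.** For $0\le j\le n-1$, $r\in R$ and $0\le k\le n$, let

$$\mathcal K_{j,r}=\{f\mid e_r\circ f\text{ is }j\text{-convex}\},$$

$$\mathcal L_k=\{f\mid F\circ f\text{ is }k\text{-convex for all continuous non-decreasing }F\colon R\to R\}.$$

A $C^2$ function lies in $\mathcal K_{j,r}$ exactly when $\nabla^2f+r\,\nabla f\,\nabla f^{T}$ has everywhere at most $j$ negative eigenvalues. Thus $\mathcal K_{0,r}$ is the local form of $r$-convexity [3]. The two *trivial* classes are $\mathcal L_0$, the locally constant functions, and $\mathcal L_n$, all continuous functions.

**Theorem 6.2.** *The local convexities of the affinely invariant conjugations on $R^n$ are exactly the classes $\mathcal K_{j,r}$ and $\mathcal L_k$. They satisfy*

$$\mathcal L_j\subsetneq\mathcal K_{j,r}\subsetneq\mathcal K_{j,r'}\subsetneq\mathcal L_{j+1}\qquad(0\le j\le n-1,\ r<r'),\tag{6.1}$$

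*and so form a chain order isomorphic to $[0,n]$. Exactly $2n+1$ of them are cones, that is, stable under multiplication by positive constants, namely*

$$\mathcal L_0\subset\mathcal K_{0,0}\subset\mathcal L_1\subset\mathcal K_{1,0}\subset\dots\subset\mathcal K_{n-1,0}\subset\mathcal L_n.\tag{6.2}$$

**Proof.** By proposition 2.4 b), we must find the local convexities stable under the addition of constants. The classes of definition 6.1 have this property.

The diagrams of such a class are invariant under translations. Each is therefore *void* ($U=\emptyset$), *free* ($U=R$, $\mathcal I=\emptyset$), or has the single interval $I=R$. In the last case, the scale satisfies

$$F(t+b)=\alpha(b)F(t)+\beta(b)\qquad(t,b\in R).$$

The positive function $\alpha$ is continuous and satisfies $\alpha(b+b')=\alpha(b)\alpha(b')$, so $\alpha(b)=e^{rb}$. The measure $e^{-rt}\,dF(t)$ is then translation invariant. Hence $F=e_r$, up to an increasing affine transformation.

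By (5.3), the flag consists of some free diagrams, then at most one diagram with a scale $e_r$, and then void diagrams. If a scale occurs at index $j$, corollary 5.8 b) gives $\mathcal C=\mathcal K_{j,r}$. If none occurs and there are $k$ free diagrams, (5.4) gives $\mathcal C=\mathcal L_k$.

The void diagram admits only constants, and the free diagram admits all functions. Also, $e_{r'}\circ e_r^{-1}$ is increasing and convex for $r<r'$. Remark 5.9 a) therefore gives the inclusions (6.1), which are strict by the uniqueness of the flag.

Finally, each $\mathcal L_k$ is a cone, and $\lambda\mathcal K_{j,r}=\mathcal K_{j,r/\lambda}$ for $\lambda>0$. This proves (6.2). □

**Example 2.5** (continued). For the Fenchel conjugation, $\mathcal C(\Delta)=\mathcal K_{0,0}$, the class of locally convex functions.

**Example 2.6** (continued). Here $\mathcal C(\Delta)=\mathcal L_1$. Indeed, $\mathcal P_0$ contains all monotone functions, so its diagram is free. On the other hand, by (3.2), a quasiconvex function has no $j$-profiles with $j\ge1$, so it lies in $\mathcal L_1$ by theorem 5.4. Gluing enlarges the class in this example: $\mathcal L_1$ contains $\varphi(x_1)$ for every continuous $\varphi$.

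**Example 2.7** (continued). Here $\mathcal C(\Delta)=\mathcal K_{j,0}$. A minimum of $j+1$ affine functions is affine along a subspace of codimension at most $j$, so it is $j$-convex. Conversely, for $j\ge1$, the closed function

$$s+\min\{y_1,\dots,y_j,-y_1-\dots-y_j\}$$

has the $j$-profile $s\mapsto s$. Propositions 3.3 and 3.5 then show that $\mathcal C(\Delta)$ contains all $j$-convex functions. Thus the $n$ conjugations of this example are the local models in corollary 5.8 b).

**Corollary 6.3.** *The only non-trivial local convexity on $R^n$ which is stable under addition is the class of locally convex functions.*

**Proof.** Such a class contains the constants, so it occurs in theorem 6.2. If it contains $\mathcal L_1$, it contains all powers of linear forms and their real multiples. It then contains all polynomials and equals $\mathcal L_n$.

It remains to exclude $\mathcal K_{0,r}$ for $r\ne0$. On $\{0<x_1<1\}$, this class contains $f=r^{-1}\log x_1$ and $h=r^{-1}\log(1-x_1)$. It does not contain $f+h$ if $r>0$, nor $f+f$ if $r<0$. □

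**Theorem 6.4.** a) *The local convexities on $R^n$ which are stable under all truncations $f\mapsto f\wedge d$ correspond bijectively to the sequences $Z_0\subseteq\dots\subseteq Z_{n-1}$ of closed subsets of $R$ without isolated points, the empty set being allowed. A function $f$ belongs to the corresponding class exactly when, for each $j$, the function $F\circ f$ is $j$-convex for all continuous non-decreasing $F$ which are locally constant off $Z_j$. The local convexity of every affinely invariant $\perp$-duality has this form.*

b) *The local convexities $\mathcal C$ with $\mathcal K_{0,0}\subseteq\mathcal C\subseteq\mathcal L_1$ are exactly the classes*

$$\{f\in\mathcal L_1\mid F_I\circ f\text{ is locally convex on }f^{-1}(I)\text{ for all }I\in\mathcal I\},$$

*where $\mathcal I$ is a family of disjoint open intervals and each $F_I\colon I\to R$ is convex and strictly increasing. The family $\mathcal I$ is unique, and so is each $F_I$, up to an increasing affine transformation.*

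**Proof.** a) By corollary 5.8, stability under all truncations means that all $\mathcal I_j$ are empty. Put $Z_j=R\setminus U_j$. Then (D2) says that $Z_j$ has no isolated points, and (5.3) says that these sets increase. It remains to apply theorem 5.7 and proposition 2.4 c).

b) By remark 5.9 a), the second inclusion means that $\mathsf D_1,\dots,\mathsf D_{n-1}$ are void. The first means that the identity function obeys $\mathsf D_0$. Equivalently, $U_0=R$, no interval is barred, and all scales are convex. A convex scale has no floor, so any such data form a diagram. Theorem 5.7 gives the result. □

Finally, we describe a situation in which the classification applies to the closed functions themselves.

**Theorem 6.5.** *Let $\Delta$ be an affinely invariant duality on $R^n$, and let $\Gamma$ be the class of its continuous closed functions $R^n\to R$. Assume that*

a) *$\Gamma$ contains the affine functions;*

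b) *a function on $R^n$ belongs to $\Gamma$ whenever it coincides near each point with a member of $\Gamma$;*

c) *$\Delta$ is a conjugation, or $\Gamma$ is closed under locally uniform limits.*

*Then $\Gamma$ consists of the everywhere defined members of a class* (5.4). *If $\Delta$ is a conjugation, this class can be taken among the classes $\mathcal K_{j,r}$ and $\mathcal L_k$ which contain $\mathcal K_{0,0}$.*

**Proof.** Let $\mathcal C$ consist of the functions on open sets which coincide locally with members of $\Gamma$. It satisfies (C1), (C2) and (C4). By b), its everywhere defined members form $\Gamma$. By theorems 5.7 and 6.2, it suffices to prove (C3).

Let $f_k\in\mathcal C$ converge locally uniformly to $f$. Let $O$ be a ball about $x_0$ whose closure lies in their domain. Choose a convex function $\kappa$ on $R^n$ with $\kappa(x_0)<f(x_0)$ and $\kappa>f$ on $\partial O$. Since suprema of closed functions are closed, a) gives $\kappa\in\Gamma$.

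Let $\tilde f_k$ equal $f_k\vee\kappa$ on $O$ and $\kappa$ elsewhere, and define $\tilde f$ in the same way from $f$. By b), $\tilde f_k\in\Gamma$ for large $k$. Moreover $\tilde f_k\to\tilde f$ uniformly.

If $\Gamma$ is closed under locally uniform limits, then $\tilde f\in\Gamma$. If $\Delta$ is a conjugation, we first subtract constants tending to $0$ so that $f_k\le f$ on $\overline O$. Then $\tilde f=\sup_k\tilde f_k$, and again $\tilde f\in\Gamma$. Since $\tilde f=f$ near $x_0$, and $x_0$ is arbitrary, we obtain $f\in\mathcal C$. □
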